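# When Are Phase Shift Keying and Symmetric Phase Quantization Jointly Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the average-power-limited complex Gaussian channel whose output phase is quantized into $M\ge3$ sectors of arbitrary widths. We show that there are constants $0<c_-<c_+$, independent of $M$, with the following properties. If the signal-to-noise ratio (SNR) is at least $c_+M^2$, then equal sectors, with equiprobable $M$-ary phase shift keying (PSK) on their bisectors, maximize the mutual information over all inputs and all choices of the sectors. This pair is unique up to rotation, and neither feedback nor adaptation of the sectors increases the rate. If the SNR is positive and at most $c_-M^2$, then equal sectors are strictly suboptimal: moving one boundary increases the capacity. The constants are not evaluated, and the range between the two thresholds is left open.

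## I. Introduction

A receiver with a low-resolution analog-to-digital converter keeps only a few bits of each sample. Its highest reliable rate depends on two design choices, the input distribution and the quantizer. Exact capacity results for such receivers usually fix the second choice and optimize the first.

Singh, Dabeer and Madhow [1] showed that antipodal signaling achieves the capacity of the real Gaussian channel with a sign quantizer. Koch and Lapidoth [2] showed that this quantizer is itself suboptimal at low SNR. Their improvement uses a nonzero threshold, so it needs amplitude information. For receivers that see only the phase, Gursoy [3] computed the low-SNR rates of hard-decision PSK. The closest work is that of Bernardo, Zhu and Evans [4], [5], whose main theorem states that a rotated $2^b$-PSK achieves capacity when the phase is quantized into $2^b$ equal sectors. Equal sectors are an assumption of their model, and they note that the optimality of this choice has not been proved [5, Sec. I], [6, footnote 2].

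In this work, we optimize the sectors together with the input, for every number $M\ge3$ of sectors. Theorem 1 shows that, when the SNR is at least $c_+M^2$, the capacity expression of [4] is an upper bound for *every* $M$-sector phase quantizer, and that only the symmetric quantizer with bisector PSK attains it. Corollary 1 extends this converse to adaptive quantizers and feedback. Theorem 2 shows that the SNR restriction is necessary up to a constant factor: at every positive SNR up to $c_-M^2$, some asymmetric quantizer has strictly larger capacity than the symmetric one. The optimality of symmetric phase quantization is thereby decided for all $b\ge2$, outside an SNR interval whose width in decibels does not depend on $b$. We do not use the capacity theorem of [4], [5], and we make no claim that PSK is optimal below $c_+M^2$. The longer proofs are in the appendices.

## II. System Model

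We absorb the known channel gain and the noise variance into the input. The unquantized output is then $Z=U+N$, where $N\sim\mathcal{CN}(0,1)$ and $\mathbb E|U|^2\le P$, so that $P>0$ is the SNR. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Fix $M\ge3$, and put $a=\pi/M$ and $\Delta=2a$. A *phase quantizer* is a nondecreasing sequence $t=(t_k)_{k\in\mathbb Z}$ with $t_{k+M}=t_k+2\pi$. It outputs $Y=k \bmod M$ when $\angle Z\in[t_k,t_{k+1})$. It is *symmetric* if every sector has width $\Delta$.

Given $U=u=\sqrt s\,e^{j\theta}$, the phase error $\angle Z-\theta$ has density
$$
p_s(\phi)=\frac{e^{-s}}{2\pi}G(2\sqrt s\cos\phi),\qquad G(z)=\int_0^\infty 2r\,e^{-r^2+zr}\,dr. \tag{1}
$$
With $\eta(x)=-x\log x$, the channel law and the conditional entropy are
$$
W_y(u)=\int_{t_y-\theta}^{t_{y+1}-\theta}p_s(\phi)\,d\phi,\qquad h(u)=\sum_{y=0}^{M-1}\eta(W_y(u)). \tag{2}
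$$
The capacity is
$$
\mathsf C(t,P)=\sup_{\mathbb E|U|^2\le P}I(U;Y),\qquad I(U;Y)=H(Y)-\mathbb E\,h(U). \tag{3}
$$
For a symmetric quantizer we denote it by $\mathsf C_{\rm sym}(P)$.

Let $\mathcal K=\{k\in\mathbb Z:-M/2<k\le M/2\}$. Equiprobable PSK of power $P$ on the bisectors of a symmetric quantizer has rate
$$
\mathsf C_{\rm PSK}(P)=\log M-h^*,\quad h^*=\sum_{k\in\mathcal K}\eta(W_k^*),\quad W_k^*=\int_{(2k-1)a}^{(2k+1)a}p_P(\phi)\,d\phi. \tag{4}
$$
For $M=2^b$ this is the expression in [4, Theorem 1].

We collect the properties of the phase density that will be needed. Put $\chi(\phi)=\sin^2\min(|\phi|,\pi/2)$, and note that $\chi(\phi)\ge c\phi^2$ for $|\phi|\le3\pi/2$.

**Lemma 1.** *The function $p_s$ is entire and even. For $s>0$ it is strictly decreasing on $[0,\pi]$. Moreover:*

*(i) $p_s(\phi)\le\sqrt{1+s}\,e^{-s\chi(\phi)}$ for real $\phi$ with $|\phi|\le3\pi/2$.*

*(ii) $|p_s'(\phi)|\le C(\sqrt s+s|\phi|)\,p_s(\phi)$ for real $\phi$.*

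*(iii) $|s^{\,l-m/2}\partial_s^l\partial_\phi^m p_s(\phi)|\le C(1+s\phi^2)^2p_s(\phi)$ for real $\phi$, $s\ge1$ and $l+m\le2$.*

*(iv) $|p_s(x+jy)|\le e^{s\sinh^2y}\,p_{s\cosh^2y}(x)$ for real $x,y$.*

*(v) There is $\rho_0\in(0,1)$ such that $G(z)\ne0$ and $|G'(z)/G(z)|\le C(1+|z|)$ whenever $|z|\le\rho_0$ or $|\arg z|\le\rho_0$.*

*(vi) $G$ has a simple nonreal zero $z_0$.*

*Proof.* See Appendix A. ∎

## III. Capacity-Achieving Input and Quantizer at High SNR

Let $\gamma=P\sin^2a$, so that $4P/M^2\le\gamma\le\pi^2P/M^2$. In this section and in Appendices B and C, $\gamma$ exceeds a sufficiently large absolute constant. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to\infty$. They are uniform in $M$, the quantizer, the input and the sector index.

We first expand the conditional entropy near a PSK point. We then construct an auxiliary output distribution for each quantizer, and use it in the duality upper bound on mutual information (see, e.g., [7]).

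### A. The conditional entropy near a PSK point

Let $w_k=(t_{k+1}-t_k)/\Delta-1$ be the relative excess width of sector $k$. These numbers are $M$-periodic and sum to zero over a period. For $u=\sqrt s\,e^{j\theta}$ in sector $0$, define $\sigma,x_\pm,\tau,\xi_\pm$ by
$$
s=P(1+\sigma),\qquad t_1-\theta=a(1+x_+),\qquad \theta-t_0=a(1+x_-),
$$
$$
x_\pm=w_0\pm\tau,\qquad \xi_\pm=s\,\chi\big(a(1+x_\pm)\big).
$$

Put $\zeta=(\sigma,\tau,(w_k)_{k\in\mathcal K})$. We locate sector $k\in\mathcal K$ by adding widths counterclockwise from $\theta$ if $k>0$, and clockwise if $k<0$. Then $W_k$ is a function of $\sigma$, $\tau$ and those $w_l$ with $l$ between $0$ and $k$ inclusive. When differentiating, we treat these as free variables. At $\zeta=0$ we have $W_k=W_k^*$.

Let $q(\xi)=Q(\sqrt{2\xi})$, where $Q$ is the standard Gaussian tail function, and let $\mu(\xi)=\eta(q(\xi))+q(\xi)$. We decompose the entropy as
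$$
h=\mu(\xi_+)+\mu(\xi_-)+R+\sum_{k\in\mathcal K,\ |k|\ge2}\eta(W_k), \tag{5}
$$
where $R=\eta(W_{-1})+\eta(W_0)+\eta(W_1)-\mu(\xi_+)-\mu(\xi_-)$. Since $\mu'(\xi)=e^{-\xi}\log q(\xi)/(2\sqrt{\pi\xi})$,
$$
\kappa:=-\gamma\mu'(\gamma)\sim\frac{\gamma^{3/2}e^{-\gamma}}{2\sqrt\pi},\qquad \mu(\gamma)\sim\frac\kappa\gamma. \tag{6}
$$

Set $\delta_0=1/200$. We say that a function is $O_2(\epsilon)$ if it and its partial derivatives of order at most two are $O(\epsilon)$ whenever all the variables on which it depends lie in $[-\delta_0,\delta_0]$.

**Lemma 2.** *For $k\in\mathcal K\setminus\{0\}$, both $W_k$ and $\eta(W_k)$ are $O_2(e^{-0.9|k|\gamma})$. Also, $R=O_2(e^{-1.2\gamma})$.*

*Proof.* See Appendix B. ∎

Thus the first two terms of (5) dominate, and $h^*=o(\kappa)$. These two terms exceed their tangent plane by a definite margin. To state this, put
$$
\beta=2a\cot a\in[1.2,2],\qquad \mathcal E=\min(\sigma^2,1)+\min(x_+^2,1)+\min(x_-^2,1).
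$$

**Lemma 3.** *(i) If $\xi_\pm>0$, then $\log(\xi_+/\gamma)+\log(\xi_-/\gamma)\le2\sigma+2\beta w_0-\mathcal E/10$.*

*(ii) If $|\sigma|,|\tau|,|w_0|\le\delta_0$, then $\mu(\xi_+)+\mu(\xi_-)\ge2\mu(\gamma)-\kappa(2\sigma+2\beta w_0)+\kappa\mathcal E/10$.*

*Proof.* Consider the functions $2x-2\log(1+x)$ and $\beta x-\log[\chi(a(1+x))/\chi(a)]$. Each is convex on $(-1,\infty)$, vanishes together with its derivative at $0$, and has second derivative at least $8/9$ on $(-\frac12,\frac12)$. Each is therefore at least $\min(x^2,1)/10$. Evaluating the first at $\sigma$ and the second at $x_\pm$ gives (i).

The formula for $\mu'$ gives $\mu''(\xi)/\mu'(\xi)\to-1$ as $\xi\to\infty$. Hence $z\mapsto\mu(\gamma e^z)$ is convex on $[-1,1]$, and $\mu(\xi_\pm)\ge\mu(\gamma)-\kappa\log(\xi_\pm/\gamma)$. Now (ii) follows from (i). ∎

When all $w_k$ vanish, $h$ is even in $\tau$. The linear part of (5) at $\zeta=0$ therefore has the form
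$$
-\lambda P\sigma-\sum_{k\in\mathcal K}\kappa_kw_k. \tag{7}
$$
This defines $\lambda$ and $\kappa_k$, which depend only on $M$ and $P$. By Lemma 2,
$$
\lambda P=2\kappa+o(\kappa),\qquad \kappa_0=2\beta\kappa+o(\kappa),\qquad \sum_{k\ne0}2^{|k|}|\kappa_k|=o(\kappa). \tag{8}
$$

### B. An auxiliary output distribution for an arbitrary quantizer

The auxiliary distribution has to cancel the width terms in (7) exactly, including those of distant sectors. We obtain it by deconvolution.

Extend $(W_k^*)$ and $(\kappa_k)$ by zero outside $\mathcal K$. Consider the convolution algebra of sequences with norm $\sum_l2^{|l|}|x_l|$. By Lemma 2, $W^*$ is within $o(1)$ of the identity of this algebra. A Neumann series gives a sequence $(m_l)$ with
$$
W^**m=(\kappa_k),\qquad m_0=2\beta\kappa+o(\kappa),\qquad \sum_{l\ne0}2^{|l|}|m_l|=o(\kappa).
$$
For any quantizer, put $\hat w_i=\min(w_i,1)$ and $n_i=\sum_{l\in\mathbb Z}2^{-|l|}\hat w_{i+l}^2$. Define
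$$
v_i=\sum_{l\in\mathbb Z}m_l\hat w_{i+l}+\kappa\Big(\frac{n_i}{120}-\frac{\hat w_i^2}{20}\Big). \tag{9}
$$
The auxiliary distribution is proportional to $e^{v_y}$.

**Proposition 1.** *For every phase quantizer,*
$$
\sum_{y=0}^{M-1}e^{v_y}\le M-\frac\kappa{80}\sum_{y=0}^{M-1}\hat w_y^2.
$$
*Moreover, for every $u\in\mathbb C$,*
$$
F(u):=h(u)-h^*+\lambda(|u|^2-P)+\sum_{y=0}^{M-1}W_y(u)v_y\ge0. \tag{10}
$$
*Equality in (10) requires that $|u|^2=P$ and that $u$ lie on the bisector of a sector.*

*Proof.* See Appendix C. ∎

### C. Joint optimality of PSK and the symmetric quantizer

Averaging (10) over the input gives the main result.

**Theorem 1.** *There is an absolute constant $c_+$ such that the following holds for all $M\ge3$ and $P\ge c_+M^2$. For every $M$-sector phase quantizer and every input with $\mathbb E|U|^2\le P$,*
$$
I(U;Y)\le\mathsf C_{\rm PSK}(P)-\frac\kappa{80M}\sum_{y=0}^{M-1}\min(w_y^2,1). \tag{11}
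$$
*In particular, $\max_t\mathsf C(t,P)=\mathsf C_{\rm PSK}(P)$. This rate is attained if and only if the quantizer is symmetric and $U$ is uniform on the $M$ points $\sqrt P\,e^{j(t_y+a)}$.*

*Proof.* Nonnegativity of relative entropy gives $H(Y)\le\log\sum_ye^{v_y}-\mathbb E\,v_Y$. By Proposition 1, every input of finite power satisfies
$$
I(U;Y)\le\mathsf C_{\rm PSK}(P)+\lambda(\mathbb E|U|^2-P)-\frac\kappa{80M}\sum_y\hat w_y^2-\mathbb E\,F(U). \tag{12}
$$
Since $\lambda>0$ and $F\ge0$, this proves (11).

If $I(U;Y)=\mathsf C_{\rm PSK}(P)$, then all $w_y$ vanish and $F(U)=0$ almost surely. So $U$ is supported on the stated points, and $H(Y)=\log M$. The channel matrix on these points has diagonal entries $1-o(1)$ and is therefore invertible. Hence $U$ is uniform. Conversely, this pair attains (4). ∎

The multiplier $\lambda$ is the same for all quantizers, so the converse also covers receivers that change their quantizer over time.

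**Corollary 1.** *Let $M\ge3$ and $P\ge c_+M^2$. Allow both the encoder and the choice of the $M$ sectors to depend on past quantized outputs and on common randomness $\Omega$, independent of the message and the noise. Under the constraint $\sum_{i=1}^n\mathbb E|U_i|^2\le nP$, the capacity is still $\mathsf C_{\rm PSK}(P)$.*

*Proof.* Given $\Omega$, the mutual information between the message and $Y^n$ is at most $\sum_iI(U_i;Y_i\mid Y^{i-1},\Omega)$. Applying (12) conditionally bounds this sum by $n\mathsf C_{\rm PSK}(P)$. Fano's inequality completes the converse. ∎

## IV. Suboptimality of the Symmetric Quantizer at Lower SNR

We next examine whether Theorem 1 could hold at an SNR of smaller order than $M^2$. One argument treats each fixed $M$ at small $P$. A second treats all large $M$ uniformly.

### A. A fixed number of sectors

Let $D_t(u)=D(W(u)\,\|\,W(0))$. Verdú's formula for the capacity per unit cost of a memoryless channel with one free input symbol [8] gives
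$$
\lim_{P\downarrow0}\frac{\mathsf C(t,P)}P=\sup_{u\ne0}\frac{D_t(u)}{|u|^2}. \tag{13}
$$
By (1), $2\pi p_s(\phi)=1+\sqrt{\pi s}\cos\phi+O(s)$ as $s\to0$. If all widths are positive, it follows that, uniformly in $\theta$,
$$
\lim_{s\downarrow0}\frac{D_t(\sqrt s\,e^{j\theta})}s=J(t,\theta):=\frac14\sum_{k=0}^{M-1}\frac{[\sin(t_{k+1}-\theta)-\sin(t_k-\theta)]^2}{t_{k+1}-t_k}. \tag{14}
$$

**Lemma 4.** *For each $M\ge3$ there are $P_M>0$ and a quantizer $t$, obtained from a symmetric one by moving one boundary, such that $\mathsf C(t,P)>\mathsf C_{\rm sym}(P)$ for $0<P\le P_M$.*

*Proof.* See Appendix D. ∎

For example, the symmetric quantizer with $M=4$ is a pair of sign quantizers, and its limit in (13) is $2/\pi$ [1], [2]. The boundaries $\pm\pi/3,\pm2\pi/3$ give $J(t,0)=9/(4\pi)$. This is a low-SNR gain of at least $0.51$ dB.

### B. A necessary condition for optimality

The second argument perturbs an optimal input of the symmetric quantizer. Only coarse information about that input is needed. A *ring* is an equiprobable $M$-PSK constellation of any rotation and power, including power zero.

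**Lemma 5.** *There is an absolute constant $B\ge1$ with the following property. If $B(1+P)\le M^2$, then $\mathsf C_{\rm sym}(P)$ is achieved by a mixture of at most two rings. The outer ring has positive probability and power $s\in(0,B(1+P)]$, and its points minimize $h$ on the circle $|u|^2=s$.*

*Proof.* See Appendix E. ∎

For this $s$, write $p=p_s$ and $V_\pm(\phi)=\int_0^1p(\phi\pm\Delta z)\,dz$. Given real numbers $\nu,d_0,\dots,d_{M-1}$, put
$$
f=p\log\frac{V_-}{V_+}-\nu(V_--V_+),\qquad T(\phi)=\Delta\sum_{k=0}^{M-1}d_kV_+(\phi+k\Delta). \tag{15}
$$
Moving one boundary while redistributing the probability on the outer ring leads to the following condition.

**Proposition 2.** *Suppose that $B(1+P)\le M^2$ and that no displacement of a single boundary of the symmetric quantizer increases the capacity. Then there are real numbers $\phi_0,\nu,d_k$ such that*
$$
|\nu-1|\le C\Delta\sqrt s,\qquad \sum_kd_k^2\le Cs,\qquad f=T\ \text{ on }\ \phi_0+\Delta\mathbb Z. \tag{16}
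$$

*Proof.* See Appendix F. ∎

### C. Failure of the condition for narrow sectors

If the grid in (16) is fine compared with the spread of the phase error, then $f$ and $T$ must also nearly agree at certain complex arguments. This turns out to be impossible.

**Proposition 3.** *There are absolute constants $\epsilon_0\in(0,1)$ and $M_0$ such that (16), with the constants of Proposition 2, has no solution when $M\ge M_0$ and $0<s\le\epsilon_0M^2$.*

*Proof.* See Appendix G. ∎

**Theorem 2.** *There is an absolute constant $c_->0$ such that the following holds for all $M\ge3$ and $0<P\le c_-M^2$. Some quantizer $t$, obtained from a symmetric one by moving one boundary, satisfies*
$$
\mathsf C(t,P)>\mathsf C_{\rm sym}(P)\ge\mathsf C_{\rm PSK}(P).
$$

*Proof.* Choose $M_1\ge M_0$ with $\epsilon_0M_1^2\ge2B$. If $M\ge M_1$ and $P\le\epsilon_0M^2/(2B)$, then $B(1+P)\le\epsilon_0M^2$, and Propositions 2 and 3 give the claim. Lemma 4 covers the remaining values of $M$. Take $c_-$ to be the least of $\epsilon_0/(2B)$ and the numbers $P_M/M^2$ with $3\le M<M_1$. ∎

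## V. Conclusion

We studied the joint choice of the input and the sectors for the phase-quantized Gaussian channel with $M\ge3$. For $P\ge c_+M^2$, symmetric quantization with bisector PSK is the unique optimum up to rotation. For $0<P\le c_-M^2$, symmetric quantization is never optimal. The SNR required for joint optimality therefore grows by about $6$ dB per quantizer bit, up to a bounded offset. It remains open whether there is a single transition for each $M$, where it lies, and which quantizer is optimal below it.

## Appendix A: Proof of Lemma 1

On $\mathbb R$, the function $G$ is positive, increasing and log-convex. This gives the monotonicity of $p_s$. Also $|G(z)|\le G(\operatorname{Re}z)$, which gives (iv). On $\operatorname{Re}z\le0$ we have $|G|\le1$, and $G'$ and $G''$ are bounded. Gaussian integration and integration by parts give, respectively,
$$
G(z)=\sqrt\pi\,z\,e^{z^2/4}+G(-z),\qquad 2G''=zG'+2G. \tag{17}
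$$
Hence
$$
p_s(\phi)=\sqrt{s/\pi}\,\cos\phi\;e^{-s\sin^2\phi}+\frac{e^{-s}}{2\pi}G(-2\sqrt s\cos\phi). \tag{18}
$$
Part (i) follows from (18) when $\cos\phi\ge0$ and from (1) otherwise.

Part (v) follows from (17) for large $|z|$ with $|\arg z|\le\pi/8$. For bounded $|z|$ it follows from positivity on $[0,\infty)$ and continuity. Together with log-convexity and the differential equation, it gives $0<G^{(l)}(z)/G(z)\le C(1+|z|)^l$ for real $z$ and $l=1,2$. Differentiating (1) now proves (ii), and also proves (iii) for $|\phi|\ge1$.

For $|\phi|\le1$, the first term of (18) satisfies (iii) by direct differentiation. The corresponding scaled derivatives of the second term are $O(s^2e^{-s})$, which is at most a constant times the first term. This completes (iii).

Finally, $G$ is entire of order at most two. If it had no zero, Hadamard's factorization theorem would give $G(z)=\exp(A_2z^2+A_1z)$. The differential equation would then require $8A_2^2=2A_2$, $8A_2A_1=A_1$ and $2A_2+A_1^2=1$, which are inconsistent. So $G$ has a zero. It is nonreal by positivity, and it is simple by uniqueness for the differential equation. ∎

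## Appendix B: Proof of Lemma 2

In the stated range of the variables, the angles $\phi$ of sector $k\ne0$, measured from $\theta$, satisfy
$$
0.99(2|k|-1)a\le|\phi|\le1.01(2|k|+1)a\le3\pi/2.
$$
We claim that $s\chi(\phi)\ge0.97|k|\gamma$ there. For $|k|=1$, use $\sin(0.99a)\ge0.99\sin a$. For $|k|\ge2$ we have $M\ge4$, so $1/\sin^2a\ge M/2\ge|k|$. The claim then follows from
$$
\chi(\phi)\ge\min\{1,\ 0.63^2(2|k|-1)^2\sin^2a\}.
$$
Since $a\sqrt s=O(\sqrt\gamma)$, Lemma 1(i) gives $W_k\le C\sqrt\gamma\,e^{-0.97|k|\gamma}$.

Write $W_k=\Delta(1+w_k)\int_0^1p_s(\phi(z))\,dz$, where $\phi(z)$ is affine in the variables with coefficients $O(a)$. We have $s\phi(z)^2=O(\gamma k^2)$. By Lemma 1(iii), each derivative of $W_k$ of order at most two is $O((\gamma k^2)^3W_k)$. The corresponding derivatives of $\eta(W_k)$ are $O((\gamma k^2)^6W_k(1+|\log W_k|))$. This proves the first assertion.

For the second, put $\alpha_\pm=a(1+x_\pm)<\pi/2$ and $q_\pm=q(\xi_\pm)$. Then $q_+$ and $q_-$ are the probabilities of the half-planes with phase errors in $[\alpha_+,\alpha_++\pi]$ and $[-\alpha_--\pi,-\alpha_-]$. Therefore
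$$
W_{\pm1}=q_\pm-r_\pm,\qquad 1-W_0=q_++q_--r_0,
$$
where $r_\pm$ is the integral of $p_s$ over $[\alpha_\pm+\Delta(1+w_{\pm1}),\alpha_\pm+\pi]$, and $r_0$ is its integral over $[\pi-\alpha_-,\pi+\alpha_+]$.

On these intervals, $\min(2.97a,\pi/2)\le\phi\le3\pi/2$. Since $\sin^2a\le3/4$, this gives $s\chi(\phi)\ge1.3\gamma$. By Lemma 1(i),
$$
(1+s\phi^2)^2p_s(\phi)\le C\sqrt s\,e^{-1.27\gamma-cs\phi^2}.
$$
Lemma 1(iii) and Leibniz's rule show that $r_\pm,r_0=O_2(e^{-1.25\gamma})$.

Next, $e^{-1.04\gamma}\le q_\pm\le e^{-0.97\gamma}$, and the derivatives of $q_\pm$ of order at most two are $O(\gamma^2q_\pm)$. So $\log(q_\pm-zr_\pm)=O_2(\gamma^4)$ for $z\in[0,1]$, and
$$
\eta(W_{\pm1})-\eta(q_\pm)=r_\pm\int_0^1[1+\log(q_\pm-zr_\pm)]\,dz=O_2(e^{-1.2\gamma}).
$$
The smooth function $\eta(1-x)-x$ vanishes to second order at $0$, so $\eta(W_0)-q_+-q_-=O_2(e^{-1.2\gamma})$. Adding these estimates gives the bound on $R$. ∎

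## Appendix C: Proof of Proposition 1

*Step 1: Normalization.* We have $\hat w_{i+l}^2\le2^{|l|}n_i$, $n_{i+l}\le2^{|l|}n_i$ and $n_i\le3$. Hence $|v_i|\le C\kappa\sqrt{n_i}$. Over a period, $\sum\hat w_i\le0$ and $\sum n_i=3\sum\hat w_i^2$. Since $\sum_lm_l>0$, (9) gives $\sum v_i\le-(\kappa/40)\sum\hat w_i^2$. The first assertion follows from $e^{v_i}\le1+v_i+v_i^2$ and $\kappa=o(1)$.

*Step 2: Reduction to a neighborhood of a PSK point.* The quantities $v_y$ and $h^*$ are $O(\kappa)$, and $\lambda P\sim2\kappa$. So $F(u)>0$ unless $h(u)\le C\kappa$ and $\sigma:=|u|^2/P-1\le C$. Assume both inequalities.

Relabel the sectors cyclically so that $W_0(u)$ is the largest output probability. Then
$$
1-W_0\le-\log W_0\le h(u)\le C\kappa. \tag{19}
$$
Using $h\ge0$, $h^*=o(\kappa)$, (8) and (9), we get
$$
F/\kappa\ge2\sigma+2\beta\hat w_0-\hat w_0^2/20+n_0/120-o(1). \tag{20}
$$
If $w_0>1$, the right side is at least $-2+2.4-0.05-o(1)>0$.

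Now let $w_0\le1$. The complement of sector $0$ has opening at least $2\pi/3$, so (19) excludes $u=0$. If $\theta$ lay in the complement, its closure would contain an arc of length $\pi/3$ with endpoint $\theta$. By monotonicity of $p_s$, this arc has probability at least $1/6$, contradicting (19). Thus $u$ lies in sector $0$.

Each boundary ray of sector $0$ is an edge of a convex cone of opening $2\pi/3$ contained in the closed complement. The distance from $u$ to that ray is at most $\sqrt{\xi_\pm}$. A convex cone contains its translate by any of its points. It therefore contains a unit disc lying within distance $\sqrt{\xi_\pm}+3$ of $u$. It follows that
$$
C\kappa\ge1-W_0\ge\exp[-(\sqrt{\xi_\pm}+3)^2],
$$
and so $\xi_\pm\ge(1-o(1))\gamma$.

Lemma 3(i) now gives $2\sigma+2\beta w_0\ge\mathcal E/10-o(1)$. Since $\hat w_0^2\le\mathcal E$, (20) becomes
$$
F/\kappa\ge\mathcal E/20+n_0/120-o(1).
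$$
Thus $F>0$ unless $\mathcal D:=\mathcal E+n_0\le\delta_0^2/2$. In that case $\sigma,\tau,w_0,w_{\pm1}\in[-\delta_0,\delta_0]$.

*Step 3: The neighborhood.* Suppose $\mathcal D\le\delta_0^2/2$, and let $\hat\zeta$ be $\zeta$ with each $w_k$ replaced by $\hat w_k$. Every coordinate of $\hat\zeta$ on which $W_k$ depends has magnitude at most $(2^{|k|}\mathcal D)^{1/2}$. Also $|v_k-v_0|\le C\kappa(2^{|k|}\mathcal D)^{1/2}$.

Let $L_k$ be the linear part of $\eta(W_k)$ at $\zeta=0$. We claim that, for $|k|\ge2$,
$$
\eta(W_k)+W_k(v_k-v_0)\ge\eta(W_k^*)+L_k(\hat\zeta)+W_k^*(v_k-v_0)-Ck^22^{|k|}e^{-0.9|k|\gamma}\mathcal D. \tag{21}
$$
If $|w_l|\le\delta_0$ for every $l$ between $0$ and $k$, this follows from Lemma 2 and Taylor's theorem in $|k|+3$ variables. Otherwise $2^{|k|}\mathcal D\ge\delta_0^2$. The first three terms on the right are $O(|k|e^{-0.9|k|\gamma})$, so the right side is negative when $C$ is large enough. The left side is nonnegative, because (19) gives $-\log W_k\ge|v_k-v_0|$. This proves (21). Its error terms sum to $O(e^{-1.8\gamma})\mathcal D=o(\kappa)\mathcal D$.

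Similarly, $R$ differs from its first-order Taylor polynomial by $o(\kappa)\mathcal D$, and $(W_k-W_k^*)(v_k-v_0)=o(\kappa)\mathcal D$ for $k=\pm1$. Add these estimates, (21) and Lemma 3(ii). By (5), (7) and the identity $\sum_kW_kv_k=v_0+\sum_{k\ne0}W_k(v_k-v_0)$,
$$
F\ge-\sum_k\kappa_k\hat w_k+\sum_kW_k^*v_k+\kappa\mathcal E/10-o(\kappa)\mathcal D.
$$
The choice of $m$ and the estimate $\sum_{k\ne0}2^{|k|}W_k^*=o(1)$ give
$$
\sum_kW_k^*v_k=\sum_k\kappa_k\hat w_k+\kappa\Big(\frac{n_0}{120}-\frac{\hat w_0^2}{20}\Big)+o(\kappa)n_0.
$$
Hence $F\ge\kappa\mathcal D/240$. In particular, $F=0$ forces $\sigma=x_+=x_-=0$. ∎

## Appendix D: Proof of Lemma 4

It suffices to increase the supremum in (13) strictly. For symmetric $t$ and $M\ge3$, (14) equals $M\sin^2a/(4a)$ for every $\theta$, which is the PSK slope found in [3]. So $D_t(u)/|u|^2$ extends continuously to $u=0$. It tends to zero at infinity and therefore attains its maximum.

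Suppose first that the maximum is attained at $0$. Take $\theta=t_0-\pi/4$. The means of $\cos(\phi-\theta)$ over sectors $-1$ and $0$ are $b_\mp=\cos(\pi/4\mp a)\sin a/a$. Then
$$
\frac{\partial J}{\partial t_0}=\frac14(b_--b_+)\big(2\cos(\pi/4)-b_--b_+\big)>0,
$$
which gives the required increase.

Suppose instead that the maximum is attained at $u=\sqrt s\,e^{j\theta}\ne0$. Some boundary, which we label $t_0$, satisfies $\cos\phi\le0$ for $\phi=t_0-\theta$. We have
$$
\frac{\partial D_t(u)}{\partial t_0}=p_s(\phi)\log\frac{W_{-1}}{W_0}-\frac{W_{-1}-W_0}\Delta. \tag{22}
$$
Jensen's inequality, applied first to the logarithm and then to the increasing convex function $\log G$, gives
$$
\frac{\sqrt{W_{-1}W_0}}\Delta\ge\exp\Big(\frac1{2\Delta}\int_{\phi-\Delta}^{\phi+\Delta}\log p_s\Big)\ge\frac{e^{-s}}{2\pi}G\Big(2\sqrt s\cos\phi\,\frac{\sin\Delta}\Delta\Big)\ge p_s(\phi).
$$
If $W_{-1}\ne W_0$, their logarithmic mean strictly exceeds their geometric mean. So (22) is nonzero, and a small displacement in one direction increases $D_t(u)$.

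If $W_{-1}=W_0$, merging the two sectors leaves $D_t(u)$ unchanged. By the log-sum inequality, no small displacement of $t_0$ decreases $D_t(u)$. Equality for all small displacements would make $p_s$ constant near $\phi$, contrary to Lemma 1. So some displacement increases $D_t(u)$ strictly. ∎

## Appendix E: Proof of Lemma 5

Let $\bar D(s)=\log M-\min_{|u|^2=s}h(u)$, a bounded continuous function. As in [4, Proposition 1], averaging an input over rotations by multiples of $\Delta$ makes $Y$ uniform and preserves $\mathbb E\,h(U)$. Thus
$$
\mathsf C_{\rm sym}(P)=\max\{\mathbb E\,\bar D(S):S\ge0,\ \mathbb ES\le P\},
$$
where the maximum exists by tightness.

Lemma 1(i) gives $MW_y\le2\pi\sqrt{1+s}$. Hence $\bar D(s)\le\frac12\log(1+s)+C_1$ for all $s$, with $C_1$ absolute. It also shows that the offset $L$ of the output sector from the input sector satisfies $\mathbb E|L|\le1+CM/\sqrt{1+s}$. Comparison with a two-sided geometric law gives $H(L)\le\log(1+\mathbb E|L|)+C$. After enlarging $C_1$, we obtain $\bar D(s)\ge\frac12\log(1+s)-C_1$ for $s\le M^2$. By Jensen's inequality,
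$$
\big|\mathsf C_{\rm sym}(P)-\tfrac12\log(1+P)\big|\le C_1.
$$

Let $\lambda'\ge0$ be a supergradient at $P$ of the concave function $\mathsf C_{\rm sym}$. Then
$$
\bar D(s)\le\mathsf C_{\rm sym}(P)+\lambda'(s-P),\qquad s\ge0. \tag{23}
$$
Put $B_0=e^{4C_1+2}$ and require $B\ge B_0$. Taking $s=B_0(1+P)\le M^2$ in (23) gives $\lambda'\ge1/(B_0(1+P))$.

If equality holds in (23) at some $s\ge P$, then $x=(1+s)/(1+P)$ satisfies $(x-1)/B_0\le\frac12\log x+2C_1$. Hence $x\le B$ for a suitable absolute constant $B$.

Because $\lambda'>0$, an optimal $S$ has mean $P$ and is supported where (23) is an equality. Choose two such points $s_1\le P\le s_2$, and mix them with mean $P$. The corresponding rings, rotated to minimize $h$, achieve capacity. Discarding a ring of zero weight completes the proof. ∎

## Appendix F: Proof of Proposition 2

Take $t_k=k\Delta$ and the input of Lemma 5, with masses $\pi_u$. For a mass point $u$, put $\phi_u=-\angle u$. Let $p_u$ and $p_u'$ be the values of $p_{|u|^2}$ and its derivative at $\phi_u$. Put
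$$
\ell_u=\log\frac{W_{-1}(u)}{W_0(u)},\qquad \bar p=\sum_u\pi_up_u,\qquad \nu=2\pi\bar p.
$$
By (17), the total variation of $p_{s'}$ over a period is $2\sqrt{s'/\pi}$. A Riemann-sum estimate on each ring gives $|\nu-1|\le C\Delta\sqrt s$.

Let $(\epsilon_u)$ be any zero-sum vector supported on the outer ring. Move $t_0$ to $\delta$, and replace $\pi_u$ by $\pi_u+\delta\epsilon_u$. For small $|\delta|$ this is a valid input with unchanged power. By hypothesis, the resulting mutual information satisfies $I''(0)\le0$.

Write $(\epsilon W)_y=\sum_u\epsilon_uW_y(u)$. At $\delta=0$ the output law is uniform, and its derivative is $\epsilon W+\bar p(\mathbf 1_{-1}-\mathbf 1_0)$, where $\mathbf 1_y$ is a coordinate vector. Therefore
$$
\begin{aligned}
I''(0)={}&-M\big\|\epsilon W+\bar p(\mathbf 1_{-1}-\mathbf 1_0)\big\|^2+2\sum_u\epsilon_up_u\ell_u\\
&+\sum_u\pi_u\Big[p_u'\ell_u+\frac{p_u^2}{W_{-1}(u)}+\frac{p_u^2}{W_0(u)}\Big].
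\end{aligned}
$$
By Cauchy–Schwarz, $\sum_u\pi_up_u^2/W_y(u)\ge M\bar p^2$. On the outer ring, $W_k(u)=\Delta V_+(\phi_u+k\Delta)$, and in particular $W_{-1}(u)=\Delta V_-(\phi_u)$. Consequently,
$$
0\ge-M\|\epsilon W\|^2+2\sum_u\epsilon_uf(\phi_u)-A,\qquad A=\sum_u\pi_u|p_u'\ell_u|. \tag{24}
$$

To bound $A$, consider a ring of power $s'\le s\le M^2$, with $\phi_u\in[-\pi,\pi]$. Lemma 1(ii) gives $|\ell_u|\le C\Delta(\sqrt{s'}+s'|\phi_u|)$. By Lemma 1(i) and (ii), the sum of $|p_u'\ell_u|$ over this ring is at most
$$
Cs'\Delta\sum_u(1+s'\phi_u^2)\sqrt{1+s'}\,e^{-cs'\phi_u^2}\le Cs'.
$$
Hence $MA\le Cs$.

Rescaling $\epsilon$ in (24) gives $(\sum_u\epsilon_uf(\phi_u))^2\le MA\|\epsilon W\|^2$. So $\epsilon W\mapsto\sum_u\epsilon_uf(\phi_u)$ is a well-defined linear functional on a subspace of the zero-sum vectors. It is represented by a vector $d$ in that subspace, with $\sum_kd_k=0$ and $\|d\|^2\le Cs$. With this $d$, the values $f(\phi_u)-T(\phi_u)$ are orthogonal to every zero-sum $\epsilon$. They are therefore constant on the outer ring.

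To identify the constant, sum over that ring. Since $\sum_uW_k(u)=1$, both $T$ and $V_--V_+$ sum to zero. The sum $\sum_up_u\ell_u$ is the derivative of $-h$ at one ring point under a common rotation of all boundaries. It vanishes because that point minimizes $h$ on its circle. So the constant is zero. ∎

## Appendix G: Proof of Proposition 3

Assume (16). By Lemma 1(iv), the numbers $\Delta|V_+(x+jy+k\Delta)|$ are at most $e^{s\sinh^2y}$ times the sector probabilities of an input of power $s\cosh^2y$. Cauchy–Schwarz and Lemma 1(i) give
$$
|T(x+jy)|\le C\sqrt s\,e^{s\sinh^2y}\min\big\{1,\ \Delta^{1/2}(1+s\cosh^2y)^{1/4}\big\}. \tag{25}
$$

We will work in regions where $p\ne0$ and $|V_\pm/p-1|<1/2$. There, the principal logarithms of $V_\pm/p$ extend $f$ holomorphically, with $|f|\le C|p|$. If the disc $|\phi|\le\rho$ is such a region, then
$$
\max_{|\phi|\le\rho/8}|f-T|\le e^{1-\rho/(4\Delta)}\max_{|\phi|\le\rho}|f-T|. \tag{26}
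$$
Indeed, $f-T$ has at least $\rho/(4\Delta)-1$ zeros in $[-\rho/8,\rho/8]$. Divide them out and apply the maximum principle. Each zero contributes a factor of at most $2/7<1/e$.

**Case 1: $0<s\le\epsilon M$.** Here $\epsilon$ is a small absolute constant, to be fixed below, and $M$ is large. The constants $c,C$ in this case do not depend on $\epsilon$.

We first find a disc of absolute radius, with center $\phi_1$, on which
$$
|f-T|\le Ce^{Cs-cM}. \tag{27}
$$
Define $s_0$ by $2\sqrt{s_0}\cosh3=\rho_0$.

If $s\ge s_0$, take $\phi_1=0$. On a small fixed disc about $0$, Lemma 1(v) gives $p\ne0$ and $|p'/p|\le C(1+s)$. Since $\Delta(1+s)\le\Delta+2\pi\epsilon$ is small, (26) applies on the disc of half that radius. Lemma 1(iv) and (25) then give (27).

If $s<s_0$, define $y_0>3$ by $2\sqrt s\cosh y_0=\rho_0$. On the strip $|\operatorname{Im}\phi|\le y_0$ we have $p\ne0$ and $|p'/p|\le C$. So $f-T$ is holomorphic and bounded by $C$ there. Its quotient by $\sin(M(\phi-\phi_0)/2)$ is holomorphic and has $2\pi$-periodic modulus. By the maximum principle,
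$$
|f-T|\le C\,\frac{\cosh(M(y_0-1)/2)}{\sinh(My_0/2)}\le Ce^{-M/2}\qquad\text{for }|\operatorname{Im}\phi|\le y_0-1.
$$
This gives (27) with $\phi_1=j(y_0-2)$.

In both situations, $s\cosh^2(\operatorname{Im}\phi_1)\le1+s$. By Lemma 1(iv), (25) and Cauchy's estimates, the functions $p,V_\pm,T$ and their derivatives are at most $Ce^{Cs}$ in modulus on any disc of absolute radius about $\phi_1$.

Choose $\phi_*$ with $2\sqrt s\cos\phi_*=z_0$, $|\operatorname{Re}\phi_*|\le\pi$ and $y_*=\operatorname{Im}\phi_*\ge0$. Then $\sinh y_*\le|z_0|/(2\sqrt s)\le\cosh y_*$. It follows in both situations that $|\phi_*-\phi_1|\le L$ for an absolute constant $L$.

Put $S=T+\nu(V_--V_+)$, and define the entire function
$$
E=p^2(V_-'V_+-V_-V_+')-V_-V_+(S'p-Sp').
$$
On the disc of (27), it equals $V_-V_+[(f-T)'p-(f-T)p']$. So $|E|\le Ce^{Cs-cM}$ on the concentric disc of half the radius, while $|E|\le Ce^{Cs}$ for $|\phi-\phi_1|\le2L+2$. Hadamard's three-circles theorem yields, with new absolute constants,
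$$
|E(\phi)|\le Ce^{Cs-cM}\qquad\text{for }|\phi-\phi_*|\le1. \tag{28}
$$

We now bound $E$ from below near $\phi_*$. Since $z_0$ is nonreal, $|2\sqrt s\sin\phi_*|^2=|4s-z_0^2|$ is comparable to $1+s$. Also $\Delta\sqrt{1+s}\to0$ as $M\to\infty$. Since $z_0$ is a simple zero of $G$, (1) gives
$$
|p'(\phi_*)|\ge c\sqrt{1+s}\,e^{-s},\qquad \max_{|\phi-\phi_*|\le2\Delta}|p''(\phi)|\le C(1+s)e^{-s}.
$$
Thus, uniformly for $|\phi-\phi_*|\le\Delta$ as $M\to\infty$,
$$
p(\phi)=p'(\phi_*)[\phi-\phi_*+o(\Delta)],\qquad V_\pm(\phi)=p'(\phi_*)[\phi-\phi_*\pm\Delta/2+o(\Delta)].
$$
On the circle $|\phi-\phi_*-\Delta/2|=\Delta/4$, all three functions have modulus at least $c\Delta e^{-s}$. Along this circle, $V_-$ has winding number one and $V_+$ has winding number zero. Hence
$$
\oint\frac E{p^2V_-V_+}\,d\phi=\oint\Big[\frac{V_-'}{V_-}-\frac{V_+'}{V_+}-\Big(\frac Sp\Big)'\Big]d\phi=2\pi j.
$$
So $|E|\ge c\Delta^3e^{-4s}$ somewhere on the circle. This contradicts (28) if $\epsilon$ is small enough and $M$ is large enough. Fix such an $\epsilon$.

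**Case 2: $s>\epsilon M$.** If the proposition failed in this range, there would be a sequence of solutions of (16) with $M\to\infty$, $s\to\infty$ and $\omega:=s\Delta^2\to0$. Limits below are taken along this sequence.

Put $c_1=\min(\epsilon/2,1/10)$ and $\rho=c_1/(s\Delta)<1/8$. By (18), uniformly for complex $|\phi|\le1/4$,
$$
p(\phi)=\sqrt{s/\pi}\,\cos\phi\;e^{-s\sin^2\phi}(1+o(1)).
$$
For $|\phi|\le\rho$, let $\Lambda=s\Delta\sin2\phi$, so that $|\Lambda|\le0.21$. Then $p(\phi+\Delta z)/p(\phi)=e^{-z\Lambda}+o(1)$ uniformly for $z\in[-1,1]$. Integrating in $z$ gives
$$
\frac{V_-}p=\frac{e^\Lambda-1}\Lambda+o(1),\qquad \frac{V_+}p=\frac{1-e^{-\Lambda}}\Lambda+o(1).
$$
In particular, (26) applies. Since $\nu\to1$,
$$
\frac fp=\Lambda-\frac{2(\cosh\Lambda-1)}\Lambda+o(1). \tag{29}
$$

On the disc $|\phi|\le\rho$, we have $|f-T|\le C\sqrt s\,e^{2s\rho^2}$. At $\phi=j\rho/8$, (26) therefore gives
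$$
|f-T|\le C\sqrt s\,\exp\frac{2c_1^2-c_1/4}\omega=o(\sqrt s).
$$
At this point $p\ge c\sqrt s\,e^{s\sinh^2(\rho/8)}$, and (25) gives $|T|\le C\omega^{1/4}p$. Hence $f/p\to0$ there.

On the other hand, $\Lambda=jx$ at this point, with $x\in[c_1/4,c_1/3]$. By (29),
$$
|f/p|=x-\frac{2(1-\cos x)}x+o(1),
$$
which is bounded away from zero. This contradiction completes the proof. ∎
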